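# M-convex Functions in Real Variables over the Integer Lattice —Harmonic Proximity Theorems and Algorithm—

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a closed proper M-convex function in $n$ real variables over the integer lattice. The restriction to the lattice is not assumed to be discrete M-convex, and the problem is NP-hard. Moriguchi, Shioura and Tsuchimura bounded the $L_\infty$ distance between integer and real minimizers by $n-1$, which gives a quadratic bound on the $L_1$ distance.

We prove that, if the problem is feasible, every minimizer of either kind differs from some minimizer of the other kind by a vector $z$ with $\sum_i\max\{|z(i)|-\ln n,0\}\le n$. The $L_1$ distance is therefore at most $n(1+\ln n)$, and the worst-case $L_p$ distance is $(1+o(1))n$ for every fixed $p>1$. For lattice points that are optimal only against $\{0,\pm1\}$-moves, the worst-case $L_1$ distance is $(2+o(1))n\ln n$. For functions induced by networks, or by determinants over valued fields of positive characteristic, global minimizers obey the optimal $L_1$ bound $2(n-1)$. A linear $L_1$ bound for all functions is left open.

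## 1 Introduction

M-convexity has a version in integer variables and a version in real variables [14, 15]. Every function of the first kind extends to one of the second kind. The converse fails: restricting a real M-convex function to the lattice usually destroys the exchange property. This paper shows that integer and real minimizers nevertheless remain at a nearly linear distance.

**Minimization over the lattice** Let $n\ge2$ and $N=\{1,\dots,n\}$. A convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if it has the following property.

**(M-EXC[R])** For $x,y\in\operatorname{dom}f$ and $i$ with $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ such that, for all sufficiently small $\alpha>0$,
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j)).$$

Here $\chi_i$ is the $i$th unit vector. Throughout, $f$ is closed, proper and M-convex. We consider the problem
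$$(\mathsf{GMC})\qquad\text{Minimize } f(x)\quad\text{subject to } x\in\operatorname{dom}f\cap\mathbf Z^n,$$
introduced by Moriguchi, Shioura and Tsuchimura [13, Section 4.1]. We assume that it is feasible.

**Example 1.1** (Real-valued submodular constraints). A separable convex function on a base polyhedron is M-convex, whether or not the polyhedron is integral. Thus (GMC) covers the allocation of indivisible units under fractional submodular capacities. □

**Example 1.2** (Network functions). Take a directed graph whose node set contains $N$. Give each arc $e$ a closed proper convex cost $\varphi_e$ that has bounded domain or is a strictly convex quadratic. Let $f(x)$ be the minimum cost of a real flow with net outflow $x(i)$ at each $i\in N$ and zero at the other nodes. When proper, $f$ is closed and M-convex [14, 15]. We call it a *network function*. In (GMC) the supplies must be integers, while the arc flows may be fractional. □

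**Example 1.3** (Scaled and determinantal functions). Let $g$ be an M-convex function in integer variables with bounded domain, and let $\bar g$ be its convex closure. For $\alpha>0$, $c\in\mathbf R^n$ and convex $\varphi_i:\mathbf R\to\mathbf R$, the function
$$f(x)=\bar g(\alpha x+c)+\sum_{i\in N}\varphi_i(x(i))\tag{1.1}$$
is M-convex. Hence the scaled problem of minimizing $g(\alpha y)$ over $y\in\mathbf Z^n$, for integer $\alpha$, is an instance of (GMC).

An important source of functions $g$ is the following [4, 14]. Let $U$ be a matrix of full row rank over a field $\mathbf K$ with a non-Archimedean valuation $\operatorname{val}$, possibly trivial. Color its columns by $N$ and put
$$g(w)=\min\{\operatorname{val}\det U_B\mid B\text{ is a column basis with }w(i)\text{ columns of each color }i\}.\tag{1.2}$$
If $\mathbf K$ has positive characteristic, we call the resulting function (1.1) *determinantal*. □

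**Continuous relaxation** The relaxation of (GMC) minimizes $f$ over $\mathbf R^n$. We call a condition on $z=x_*-y_*$ a *proximity bound* if both of the following hold.

(i) For every optimal solution $y_*$ of the problem, some minimizer $x_*$ of $f$ satisfies the condition.

(ii) For every minimizer $x_*$ of $f$, some optimal solution $y_*$ satisfies the condition.

The main theorem of [13], in its general form [13, Theorem 4.1], gives the proximity bound $\|z\|_\infty<n-1$. It follows that $\|z\|_1<n(n-1)$. That paper also obtains $\|z\|_1<2(n-1)$ for two special cases, namely separable objectives on integral base polyhedra and laminar convex problems.

To our knowledge, no subquadratic $L_1$ bound was known for (GMC). The proof in [13] uses only the optimality of $y_*$ against single exchanges $\chi_i-\chi_j$. Under that hypothesis a quadratic distance does occur (Example 4.1).

**Our results** Write $z(A)=\sum_{i\in A}z(i)$ and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

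**Theorem 1.4** (Proximity theorem for (GMC)). *For every closed proper M-convex $f$ with $\operatorname{dom}f\cap\mathbf Z^n\ne\emptyset$, the following inequalities together form a proximity bound:*
$$|z(A)|\le n+|A|\,(H_{|A|}-2)\qquad(\emptyset\ne A\subseteq N),\tag{1.3}$$
$$\sum_{i\in N}\max\{|z(i)|-\ln n,\ 0\}\le n.\tag{1.4}$$

For $|A|=1$ and $|A|=2$, the right-hand side of (1.3) is $n-1$. By (1.4), $z$ is the sum of a vector of $L_1$ norm at most $n$ and a vector of $L_\infty$ norm at most $\ln n$. This gives the next statement.

**Corollary 1.5.** *Under the same assumptions, $\|z\|_p\le n+n^{1/p}\ln n$ is a proximity bound for every $p\ge1$. In particular, so is $\|z\|_1\le n(1+\ln n)$.*

The $L_\infty$ distance can approach $n-1$, so the corollary is asymptotically exact for every fixed $p>1$. The bound obtainable from [13] has order $n^{1+1/p}$. For $p=1$ the corollary is optimal up to a logarithmic factor.

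Our second theorem requires only local optimality. Call $y\in\operatorname{dom}f\cap\mathbf Z^n$ *$k$-optimal* if $f(y+\chi_I-\chi_J)\ge f(y)$ for all disjoint $I,J\subseteq N$ with $|I|=|J|\le k$. For $k=\lfloor n/2\rfloor$ this means optimality against all $\{0,\pm1\}$-moves.

**Theorem 1.6** (Proximity theorem for local optima). *Let $f$ be closed, proper and M-convex, and let $y$ be $k$-optimal, where $k\ge1$. Then $f$ has a minimizer $x_*$ with*
$$|x_*(A)-y(A)|\le(n-1)H_{|A|}\qquad(A\subseteq N,\ |A|\le k).$$
*If $k=\lfloor n/2\rfloor$, then $\|x_*-y\|_1\le2(n-1)H_k$.*

Here the harmonic number is necessary. Example 4.1 shows that the factor $n-1$ cannot be lowered below $n-|A|$. It also shows that the worst-case $L_1$ distance for $\lfloor n/2\rfloor$-optimal points is $(2+o(1))n\ln n$.

For global optima we can remove the logarithm in two classes.

**Theorem 1.7.** *If $f$ is a network function or a determinantal function and (GMC) is feasible, then $\|z\|_1\le2(n-1)$ is a proximity bound. It is best possible in both classes.*

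We have not proved a linear $L_1$ bound for arbitrary $f$, and we know no counterexample to $2(n-1)$.

When only some variables must be integers, the dimension can be replaced by their number.

**Theorem 1.8.** *Let $f$ be closed, proper and M-convex, and let $I\subseteq N$ have size $k$ with $1\le k<n$. Suppose that the problem of minimizing $f$ subject to $x(i)\in\mathbf Z$ $(i\in I)$ is feasible. Then it has the proximity bound $\|z\|_1\le2(k+1)(1+\ln(k+1))$.*

The main tool is Lemma 4.4. It exhibits a polytope inside the level set $\{x\mid f(x)\le f(y)\}$, described by the distances from $y$ to the minimizers of restricted problems. In a smallest counterexample to a proximity bound, those distances are small. The polytope is then large enough to contain another lattice point.

**Organization** Section 2 fixes notation and reviews related work. Section 3 discusses algorithmic consequences and the scaled problem. Section 4 contains the examples and the proofs of the theorems above.

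## 2 Preliminaries

### 2.1 Definitions and notation

The characteristic vector of $A\subseteq N$ is $\chi_A$. The sets of positive, negative and nonzero coordinates of $z$ are $\operatorname{supp}^+z$, $\operatorname{supp}^-z$ and $\operatorname{supp}z$. Put
$$\operatorname{box}(z)=\{x\in\mathbf R^n\mid x(i)\text{ lies between }0\text{ and }z(i)\text{ for all }i\},\qquad \mu(z)=\tfrac12\|z\|_1.$$
We will use the elementary inequality
$$H_s-\frac{s-j}{s}\ge H_j\qquad(1\le j\le s).\tag{2.1}$$

### 2.2 M-convex functions

The domain of an M-convex function lies in a hyperplane $x(N)=\text{const}$ [14, 15]. M-convexity is preserved by translation and by the substitution $x\mapsto-x$. Every separable convex function $\varphi$ satisfies
$$\varphi(y+d)+\varphi(x-d)\le\varphi(x)+\varphi(y)\qquad(d\in\operatorname{box}(x-y)).\tag{2.2}$$
Hence adding a finite separable convex function also preserves M-convexity. Theorems 1.4 and 1.6 need no further facts about M-convex functions.

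For the other results we use the following.

**(F1)** A closed proper convex function is M-convex if and only if its conjugate $h$ is L-convex. This means that $h$ is submodular and $h(u+t\mathbf 1)=h(u)+rt$ for some constant $r$ [15].

**(F2)** Let $g$ be M-convex in integer variables with bounded domain. Then $\bar g$ is a polyhedral M-convex function that agrees with $g$ on $\mathbf Z^n$. Its minimizers form an integral base polyhedron, whose intersection with any integral box is integral. Integer infimal convolutions of such functions $g$ are again M-convex [14, Chapters 4 and 6].

### 2.3 Review of related work

**Proximity theorems** Hochbaum and Shanthikumar [7] bound the $L_\infty$ distance for separable convex integer programs in terms of subdeterminants. For mixed-integer linear programs, Paat, Weismantel and Weltge [17] replace the dimension in such bounds by the number of integer variables. They derive the following lemma from Olson's zero-sum theorem [16].

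**Lemma 2.1** ([17, Lemma 1]). *Let $u_1,\dots,u_s\in\mathbf Z^r$ and $\alpha_1,\dots,\alpha_s\ge0$, with $\sum_t\alpha_t\ge r\ge1$. There are $\beta_t\in[0,\alpha_t]$, not all zero, such that $\sum_t\beta_tu_t\in\mathbf Z^r$.*

The network case of Theorem 1.7 is a direct application of this lemma and flow decomposition. A general M-convex function comes with no such decomposition.

For the scaled problem, Moriguchi, Murota and Shioura [12] proved the $L_\infty$ bound $(n-1)(\alpha-1)$.

**Congruence constraints on matroid bases** Liu and Xu [11] obtain proximity bounds in terms of the Davenport constant for strongly base orderable matroids. Liu, Oki and Xu [10] show, for all matroids, that $|F|$ exchanges suffice to reach a cheapest base whose group label avoids a set $F$. They also discuss earlier results of Chen and of Bhardwaj for representable matroids. For divisibility of $n$ coordinates by $\alpha$, the bound $|F|$ is exponential in $n$.

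The determinantal case of Theorem 1.7 combines Olson's group algebra argument with the classical idea of reading exchange properties off determinant identities (cf. [6]).

**Regular subgraphs** For bipartite networks with uniform capacities $1/r$, lattice points correspond to subgraphs with all degrees divisible by $r$. These were studied by Alon, Friedland and Kalai [1]. The $\{0,\pm1\}$-points correspond to $r$-regular subgraphs.

Pyber [18] proved that average degree of order $r^2\log n$ forces an $r$-regular subgraph. Chakraborti, Janzer, Methuku and Montgomery [2] improved this to order $r\log(n/r)$ for simple graphs. Theorem 1.6 extends the $r\log n$ phenomenon to all M-convex functions. The harmonic averaging in Lemma 4.5 is the one familiar from the cup game of Dietz and Sleator [3].

## 3 Algorithm based on continuous relaxation

### 3.1 Hardness

Unlike discrete M-convex minimization, (GMC) is intractable in general.

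**Proposition 3.1.** *(GMC) is NP-hard even for quadratic functions on a hyperplane.*

*Proof.* We reduce from maximum bisection, which contains maximum cut [5] by the addition of isolated vertices. Let $G$ be a simple graph on an even number $n$ of vertices, with Laplacian $L$. Put $\varepsilon=n^{-3}$ and $w=x-\frac12\mathbf 1$. On the hyperplane $w(N)=0$ define
$$f(x)=w^{\top}(I+\varepsilon L)^{-1}w.$$
This is the minimum energy of a flow with supplies $w$ in the complete graph, where the conductance is $1/n+\varepsilon$ on edges of $G$ and $1/n$ elsewhere. So $f$ is a translate of a network function.

The eigenvalues of $L$ lie in $[0,n]$. If $x\in\{0,1\}^n$ is a bisection cutting $c$ edges, then $f(x)\le n/4$ and
$$0\le f(x)-(n/4-\varepsilon c)\le\varepsilon^2n^2\cdot n/4=\varepsilon/4.$$
Every other lattice point of the hyperplane has $f(x)\ge(n/4+2)/(1+n^{-2})>n/4$. Every integer minimizer is therefore a maximum bisection. □

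### 3.2 Enumeration near a real minimizer

**Algorithm Enumerate**

Step 1: Obtain a minimizer $x_*$ of $f$.

Step 2: List the vectors $y\in\mathbf Z^n$ for which $x_*-y$ satisfies (1.4).

Step 3: Output a listed vector of least value.

**Corollary 3.2.** *Given a minimizer of $f$, a feasible instance of (GMC) can be solved with at most $(4\ln n+10)^n$ evaluations of $f$. For the functions in Theorem 1.7, $16^n$ evaluations suffice.*

*Proof.* Theorem 1.4 gives correctness. The length of the list is at most
$$2^n\prod_{i\in N}\ \sum_{t\in\mathbf Z}2^{-\max\{|t-x_*(i)|-\ln n,\,0\}}\le2^n(2\ln n+5)^n.$$
For the second claim, list the vectors with $\|x_*-y\|_1\le2(n-1)$ instead. There are at most $4^n\prod_i\sum_t2^{-|t-x_*(i)|}\le16^n$ of them. □

The $L_\infty$ bound alone leaves $n^{\Theta(n)}$ candidates. A bound of the form $(\log n)^{O(n)}$ is also available from the general integer programming algorithm of Reis and Rothvoss [19]. For (GMC), plain enumeration achieves it.

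### 3.3 Application to the scaled problem

**Corollary 3.3.** *Let $g$ be M-convex in integer variables with bounded domain, and let $\alpha$ be a positive integer with $\operatorname{dom}g\cap\alpha\mathbf Z^n\ne\emptyset$. Every minimizer of $g$ on $\alpha\mathbf Z^n$ is within $L_1$ distance $\alpha n(1+\ln n)$ of a minimizer on $\mathbf Z^n$, and conversely.*

*Proof.* Apply Corollary 1.5 to $f(x)=\bar g(\alpha x)$. It remains to note that the $L_1$ distance from an integer point to $\arg\min\bar g$ is attained at an integer point. This follows from (F2), since the distance is linear on each orthant centered at the given point. □

## 4 Proofs

We begin with the lower bounds.

**Example 4.1.** Let $0<\delta<1$, $1\le k<n$, $P=\{1,\dots,k\}$ and $Q=N\setminus P$. For $i\in P$ and $j\in Q$, take an arc $(i,j)$ with flow range $[0,(1-\delta)/i]$ and cost $-1$ per unit. The network function has a unique minimizer $x_*$, obtained by saturating all arcs. It satisfies
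$$x_*(P)=\tfrac12\|x_*\|_1=(1-\delta)(n-k)H_k.$$

Suppose that $\chi_I-\chi_J\in\operatorname{dom}f$ for disjoint $I,J$ with $|I|=|J|=s\ge1$. Then $I\subseteq P$ and $J\subseteq Q$. The largest $i\in I$ is at least $s$, so it can send at most $(1-\delta)s/i<1$ units to $J$. This is a contradiction. Hence $\mathbf 0$ is optimal against all $\{0,\pm1\}$-moves. With $k=\lceil n/\ln n\rceil$ and $\delta\to0$, its distance from $x_*$ is $(2-o(1))n\ln n$.

For $k=1$, the origin is the only feasible lattice point. Here $\|x_*\|_\infty=(1-\delta)(n-1)$ and $\|x_*\|_1=2(1-\delta)(n-1)$, as in [13, Example 2.9]. This function is also determinantal. Take the direct sum over $j\in Q$ of the matrices $(1\ \ 1)$ with column colors $1$ and $j$, and use $\alpha=1/(1-\delta)$, $c=\chi_Q$ and the separable term $-x(1)$.

Finally, take $k=\lfloor n/2\rfloor$ and change all capacities to $1-\delta$. Then $\mathbf 0$ is $1$-optimal and $\|x_*\|_1=2(1-\delta)\lfloor n^2/4\rfloor$. □

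### 4.1 Reduction to strictly convex functions

Call $f$ *regular* if it is also strictly convex on its domain and has bounded level sets. It suffices to prove each upper bound in the following situation: $f$ is regular, and the given point $y_*$ is strictly better than all its competitors. The competitors are the other feasible points, or the neighbors in the definition of $k$-optimality.

To see this, note that each bound describes a compact set $Z$ of vectors $z$. For statement (i), and for Theorem 1.6, use
$$f_\varepsilon(x)=f(x)+\varepsilon\|x-y_*\|_2^2.$$
This function is regular and makes $y_*$ strictly optimal. Its minimizer $x_\varepsilon$ therefore lies in $y_*+Z$. For every $x$ we have $f(x_\varepsilon)\le f(x)+\varepsilon\|x-y_*\|_2^2$. As $f$ is lower semicontinuous, any cluster point of $x_\varepsilon$ as $\varepsilon\downarrow0$ minimizes $f$.

For statement (ii), use $f(x)+\varepsilon\|x-x_*\|_2^2$. Its only real minimizer is $x_*$, and it has a minimizer $y_\varepsilon$ subject to the integrality constraints. Statement (i), applied to this function, gives $y_\varepsilon\in x_*-Z$. As before, any cluster point of $y_\varepsilon$ is an optimal solution for $f$.

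We may therefore assume in Sections 4.2–4.5 that $f$ is regular. After a translation, $y_*=\mathbf 0$. Every $x\in\operatorname{dom}f$ then has $x(N)=0$.

### 4.2 A key lemma

For $v\in\mathbf R^n$ and $a\le\mathbf 0\le b$, let $x_{v,a,b}$ be the unique minimizer of $f(x)-\langle v,x\rangle$ subject to $a\le x\le b$. The next lemma is a form of the gross substitutes property (cf. [14, Section 11.3]).

**Lemma 4.2.** *Suppose that $v\ge v'$, $a\ge a'$ and $b\ge b'$, with equality in coordinate $j$ in all three. Then $x_{v,a,b}(j)\le x_{v',a',b'}(j)$.*

*Proof.* Call the two minimizers $x$ and $x'$, and suppose that $x(j)>x'(j)$. By (M-EXC[R]) there are $i$ with $x(i)<x'(i)$ and a small $\alpha>0$ such that
$$\tilde x=x+\alpha(\chi_i-\chi_j),\qquad\tilde x'=x'-\alpha(\chi_i-\chi_j)$$
satisfy $f(\tilde x)+f(\tilde x')\le f(x)+f(x')$.

Both vectors remain in their respective boxes. Indeed, the boxes agree in coordinate $j$, and
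$$a'(i)\le a(i)\le x(i)<x'(i)\le b'(i)\le b(i).$$
Moreover,
$$\langle v,\tilde x\rangle+\langle v',\tilde x'\rangle=\langle v,x\rangle+\langle v',x'\rangle+\alpha(v(i)-v'(i)).$$
So the sum of the two objective values has not increased. This contradicts uniqueness. □

Call $z$ *stable* if it minimizes $f$ on $\operatorname{box}(z)$. The global minimizer of $f$ is stable.

Let $z$ be stable, and let $P\supseteq\operatorname{supp}^+z$ and $Q\supseteq\operatorname{supp}^-z$ be disjoint sets. For $A\subseteq P$ and $T\subseteq Q$, let $z[A,T]$ minimize $f$ over the vectors of $\operatorname{box}(z)$ that vanish outside $A\cup T$. This vector is again stable. Define
$$\lambda(A,T)=z(A)-\mu(z[A,T])=\sum_{i\in A}\bigl(z(i)-z[A,T](i)\bigr).\tag{4.1}$$
Every term of the sum is nonnegative. Thus $\lambda(A,T)$ is the total amount that $A$ loses when the problem is restricted to $A\cup T$.

**Lemma 4.3.** *Let $A\subseteq P$ and $T\subseteq Q$.*

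(i) *The vectors $z[A,Q]$ and $z$ agree on $A$.*

(ii) *Let $v\ge0$ on $A\cup T$, $v=0$ on $Q\setminus T$, and $v\le0$ on $P\setminus A$. If $x$ minimizes $f-\langle v,\cdot\rangle$ on $\operatorname{box}(z)$, then $-x(Q\setminus T)\ge\lambda(A,T)$.*

*Proof.* Write $\operatorname{box}(z)=[a,b]$. Obtain $b'\le b$ by setting the coordinates of $b$ in $P\setminus A$ to zero. Obtain $a'\ge a$ by setting the coordinates of $a$ in $Q\setminus T$ to zero. With $x'=z[A,Q]$, we have
$$z=x_{\mathbf 0,a,b},\qquad x'=x_{\mathbf 0,a,b'},\qquad z[A,T]=x_{\mathbf 0,a',b'}.$$
Lemma 4.2 gives $z\le x'$ on $A$. Since $x'\in\operatorname{box}(z)$, this proves (i). The same lemma gives $z[A,T]\le x'$ on $T$, so $x'(T)\ge-\mu(z[A,T])$.

Let $v'$ be the componentwise minimum of $v$ and $\mathbf 0$. It vanishes on $A\cup Q$, so $x'=x_{v',a,b'}$. Comparing this with $x=x_{v,a,b}$ gives $x\le x'$ on $Q\setminus T$. Therefore
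$$-x(Q\setminus T)\ge-x'(Q\setminus T)=x'(A)+x'(T)\ge z(A)-\mu(z[A,T]).\qquad\square$$

**Lemma 4.4** (Key lemma). *Let $d\in\mathbf R^n$ vanish outside $P\cup Q$. Suppose that $d(N)=0$ and*
$$d(A\cup T)\le\lambda(A,T)\qquad(A\subseteq P,\ T\subseteq Q).\tag{4.2}$$
*Then $d\in\operatorname{box}(z)$ and $f(d)\le f(\mathbf 0)$.*

*Proof.* We may assume that $P\cup Q\ne\emptyset$. Let
$$h(u)=\max\{\langle u,x\rangle-f(x)\mid x\in\operatorname{box}(z)\}.$$
The restriction of $f$ to $\operatorname{box}(z)$ is closed, proper and convex, so it is the conjugate of $h$ [20, Theorem 12.2]. It is therefore enough to show that $h(u)\ge\langle u,d\rangle-f(\mathbf 0)$ for every $u$.

Let $t_1<\dots<t_r$ be the values of $u$ on $P\cup Q$, and put
$$A_s=\{i\in P\mid u(i)>t_s\},\qquad T_s=\{j\in Q\mid u(j)>t_s\}.$$
Obtain $v_s$ from $u$ by replacing $u(j)$ with $\max\{u(j),t_s\}$ for each $j\in Q$. Then $v_1=u$ and
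$$v_{s+1}=v_s+(t_{s+1}-t_s)\chi_{Q\setminus T_s}\qquad(1\le s<r).$$

Let $x$ attain the maximum defining $h(v_{s+1})$. Subtracting $t_{s+1}\mathbf 1$ from $v_{s+1}$ does not change the maximizer, because coordinates sum to zero on $\operatorname{dom}f$. The shifted vector satisfies the hypothesis of Lemma 4.3 (ii) for $(A_s,T_s)$. Hence
$$\begin{aligned}h(v_s)&\ge\langle v_s,x\rangle-f(x)\\&=h(v_{s+1})-(t_{s+1}-t_s)\,x(Q\setminus T_s)\\&\ge h(v_{s+1})+(t_{s+1}-t_s)\,\lambda(A_s,T_s).\end{aligned}$$
Sum over $s$, and use $h(v_r)\ge-f(\mathbf 0)$, (4.2) and $d(N)=0$. We obtain
$$h(u)\ge-f(\mathbf 0)+\sum_{s<r}(t_{s+1}-t_s)\,d(A_s\cup T_s)=-f(\mathbf 0)+\langle u,d\rangle.\qquad\square$$

### 4.3 Proof of Theorem 1.4

By Section 4.1, we may assume that $f(d)>f(\mathbf 0)$ for every nonzero $d\in\mathbf Z^n$. Put
$$\theta(k)=k(H_k-1)=H_0+H_1+\dots+H_{k-1}.$$
This function is nonnegative and nondecreasing.

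**Claim.** Every stable vector $z$ satisfies $\mu(z)\le|\operatorname{supp}^-z|+\theta(|\operatorname{supp}^+z|)$.

[Proof of Claim] Take a counterexample $z$ with smallest support. Put $P=\operatorname{supp}^+z$, $Q=\operatorname{supp}^-z$ and $k=|P|$. Both sets are nonempty. We construct a nonzero integer vector $d$ satisfying (4.2).

Set $d=-1$ on $Q$ and $d=0$ outside $P\cup Q$. On $P$, choose integers with $d(P)=|Q|$ that minimize $\sum_{i\in P}w(i)^2$, where $w=z-d$. Any two values of $w$ on $P$ differ by at most one, since otherwise moving one unit of $d$ would reduce this sum. Also,
$$w(P)=\mu(z)-|Q|>\theta(k).$$

Let $A\subseteq P$ have size $a\ge1$. Each value of $w$ on $P\setminus A$ is at most $w(A)/a+1$, so $w(P)\le k\,w(A)/a+k-a$. By (2.1),
$$\frac{w(A)}{a}\ge H_k-1-\frac{k-a}{k}\ge H_a-1.$$
Thus $w(A)\ge\theta(|A|)$, and this also holds for $A=\emptyset$.

For our vector $d$, condition (4.2) reads
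$$\mu(z[A,T])\le|T|+w(A).$$
It holds with equality for $(A,T)=(P,Q)$. For every other pair, $z[A,T]$ is stable and has smaller support than $z$. Hence
$$\mu(z[A,T])\le|T|+\theta(|A|)\le|T|+w(A).$$
Lemma 4.4 now gives $f(d)\le f(\mathbf 0)$, a contradiction. [End of the proof of Claim]

Let $z$ be the minimizer of $f$, with $P=\operatorname{supp}^+z$ and $Q=\operatorname{supp}^-z$. Apply the Claim to $z[A,Q]$ and use Lemma 4.3 (i). This gives
$$z(A)\le|Q|+\theta(|A|)\qquad(A\subseteq P).\tag{4.3}$$
By the symmetry $x\mapsto-x$, we also have $-z(T)\le|P|+\theta(|T|)$ for $T\subseteq Q$.

Since $|Q|\le n-|A|$, inequality (4.3) gives the upper bound in (1.3) for nonempty $A\subseteq P$. The quantity $n+a(H_a-2)$ is positive and nondecreasing for $a\ge1$, and $z(A)\le z(A\cap P)$ for every $A$. So the upper bound holds for all nonempty $A$. The lower bound is symmetric.

Finally, take $A=\{i\mid z(i)>\ln n\}$ in (4.3). Since $\theta(|A|)\le|A|\ln n$, the positive coordinates contribute at most $|Q|$ to (1.4). Likewise, the negative coordinates contribute at most $|P|$. □

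### 4.4 Proof of Theorem 1.6

**Lemma 4.5.** *Let $z$ be stable, with $P$ and $Q$ as in Section 4.2. Suppose that $|P|=|Q|\ge1$ and that $z(X)\ge|X|H_{|X|}$ for all $X\subseteq P$. Then there are nonempty sets $I\subseteq P$ and $J\subseteq Q$ of equal size with $f(\chi_I-\chi_J)\le f(\mathbf 0)$.*

*Proof.* We use induction on $|P|$. If $d=\chi_P-\chi_Q$ satisfies (4.2), Lemma 4.4 finishes the proof. Otherwise there are $A\subseteq P$ and $T\subseteq Q$ with
$$0\le\lambda(A,T)<|A|-|T|.$$
The set $T$ is nonempty, because $\lambda(A,\emptyset)=z(A)\ge|A|$. In particular, this case cannot occur when $|P|=1$.

Put $z'=z[A,T]$. Let $R$ consist of the $|A|-|T|$ elements of $A$ with the smallest values of $z'$, and let $A'=A\setminus R$. Then $1\le|A'|=|T|<|P|$.

Take a nonempty $X\subseteq A'$, and put $j=|X|$ and $s=j+|R|$. By (4.1), the total decrease from $z$ to $z'$ on $X\cup R$ is less than $|R|=s-j$. The choice of $R$ and (2.1) give
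$$\frac{z'(X)}{j}\ge\frac{z'(X\cup R)}{s}\ge H_s-\frac{s-j}{s}\ge H_j.$$
By Lemma 4.3 (i), the stable vector $z'[A',T]$ agrees with $z'$ on $A'$. The induction hypothesis applies to this vector and the sets $A',T$. □

We turn to the theorem. By Section 4.1, we may assume that $f(\chi_I-\chi_J)>f(\mathbf 0)$ for all disjoint $I,J$ with $1\le|I|=|J|\le k$. Fix $j$ with $1\le j\le k$.

**Claim.** If $z\ne\mathbf 0$ is stable and $\min\{|\operatorname{supp}^+z|,|\operatorname{supp}^-z|\}\le j$, then $\mu(z)\le(|\operatorname{supp}z|-1)H_j$.

[Proof of Claim] We use induction on $|\operatorname{supp}z|$. Put $P=\operatorname{supp}^+z$ and $Q=\operatorname{supp}^-z$. By symmetry, assume that $|P|\ge|Q|$, so that $|Q|\le j$.

Some $i\in P$ has $z(i)<H_j$. Otherwise, choose $A\subseteq P$ with $|A|=|Q|$. By Lemma 4.3 (i), the vector $z[A,Q]$ satisfies the hypothesis of Lemma 4.5, which contradicts strict $k$-optimality.

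The vector $z'=z[P\setminus\{i\},Q]$ is stable and has smaller support. By Lemma 4.3 (i), $\mu(z')=\mu(z)-z(i)$. If $z'=\mathbf 0$, the Claim holds because $|\operatorname{supp}z|\ge2$. Otherwise it follows from the induction hypothesis. [End of the proof of Claim]

Let $z$ be the minimizer of $f$, with positive and negative supports $P$ and $Q$. For $|A|=j$ we obtain
$$z(A)\le z(A\cap P)=\mu(z[A\cap P,Q])\le(n-1)H_j.$$
The lower bound is symmetric. The $L_1$ bound follows because one of $P$ and $Q$ has at most $\lfloor n/2\rfloor$ elements. □

### 4.5 Proof of Theorem 1.8

We may assume that $\mathbf 0$ is the unique optimal solution. Let $z$ be the minimizer of $f$, with positive and negative supports $P$ and $Q$. Merge the continuous variables by defining
$$\tilde f(w,t)=\inf\{f(x)\mid x|_I=w,\ x(N\setminus I)=t\}\qquad(w\in\mathbf R^I,\ t\in\mathbf R).$$
The level sets of $f$ are compact, so finite infima are attained and the level sets of $\tilde f$ are compact. It follows that $\tilde f$ is closed, proper and strictly convex on its domain. Its conjugate is the conjugate of $f$ restricted to vectors that are constant on $N\setminus I$. By (F1), $\tilde f$ is M-convex.

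The origin minimizes $\tilde f$ over the lattice, and the only real minimizer is $(z|_I,z(N\setminus I))$. Corollary 1.5 gives
$$\sum_{i\in I}|z(i)|\le(k+1)(1+\ln(k+1)).$$

Put $A=P\setminus I$ and $T=Q\setminus I$. The vector $z[A,T]$ satisfies the integrality constraints and has value at most $f(\mathbf 0)$, so it is zero. Lemma 4.3 (ii) with $v=\mathbf 0$ gives $z(P\setminus I)\le-z(Q\cap I)$. Symmetrically, $-z(Q\setminus I)\le z(P\cap I)$. Hence $\|z\|_1\le2\sum_{i\in I}|z(i)|$. □

### 4.6 Proof of Theorem 1.7

We prove that both classes have the following exchange property.

**(E)** If $x,y\in\operatorname{dom}f$ and $\|x-y\|_1>2(n-1)$, then some nonzero $d\in\mathbf Z^n\cap\operatorname{box}(x-y)$ satisfies
$$f(y+d)+f(x-d)\le f(x)+f(y).$$

By (2.2), property (E) survives the perturbations of Section 4.1. The displayed inequality is impossible when $x$ is a real minimizer and $y$ is the unique integer minimizer. So (E) implies the proximity bound. Example 4.1 shows that the bound is tight.

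#### 4.6.1 Network functions

Let $\xi$ and $\eta$ be optimal flows for $x$ and $y$. Decompose $\xi-\eta$ into weighted cycles and paths that agree with it in sign on every arc. The paths can be taken to run from $\operatorname{supp}^+(x-y)$ to $\operatorname{supp}^-(x-y)$. Their weights sum to $\mu(x-y)>n-1$.

A path from $i$ to $j$ has supply vector $\chi_i-\chi_j$. Apply Lemma 2.1 to these vectors with the last coordinate deleted. The resulting path weights define a flow $\zeta\in\operatorname{box}(\xi-\eta)$ with supply vector $d\in\operatorname{box}(x-y)$.

The vector $d$ is integral, since its first $n-1$ coordinates are integers and $d(N)=0$. It is nonzero, since no path starts where another ends. Applying (2.2) to the arc costs and the flows $\eta+\zeta$ and $\xi-\zeta$ proves (E).

#### 4.6.2 Determinantal functions

**Lemma 4.6.** *Let $g$ be given by (1.2) over a field of characteristic $p>0$, and let $q$ be a power of $p$. Suppose that $x,y\in\operatorname{dom}g$ and $\mu(x-y)>(q-1)(n-1)$. Then some nonzero $e\in q\mathbf Z^n\cap\operatorname{box}(x-y)$ satisfies $g(y+e)+g(x-e)\le g(x)+g(y)$.*

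*Proof.* For a set $B$ of columns, let $\kappa(B)\in\mathbf Z^n$ count its colors. We first arrange that
$$\operatorname{val}\det U_B=g(\kappa(B))\quad\text{for every maximal minor of }U.\tag{4.4}$$
Multiply the block of each color on the right by a square matrix of new indeterminates. Extend the valuation by giving a polynomial the least valuation of its coefficients. By the Cauchy–Binet formula, each new minor is a combination of all old minors with the same color counts. Distinct old minors multiply disjoint nonempty sets of monomials, with coefficients $\pm1$. This proves (4.4).

Let $X$ consist of the first $x(i)$ columns of each color $i$, and define $Y$ likewise from $y$. Let $M$ be the submatrix of $U_Y^{-1}U$ with rows $Y\setminus X$ and columns $X\setminus Y$. It is nonsingular and has order $m=\mu(x-y)$.

For a row set $I$ and a column set $J$ of equal size, put $e_{IJ}=\kappa(J)-\kappa(I)$. Rows and columns of $M$ have no color in common. Hence $e_{IJ}\in\operatorname{box}(x-y)$, and $e_{IJ}=\mathbf 0$ only when $I=J=\emptyset$. With bars denoting complements, (4.4) gives
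$$\operatorname{val}\bigl(\det M[I,J]\det M[\bar I,\bar J]\bigr)=g(y+e_{IJ})+g(x-e_{IJ})-2g(y).\tag{4.5}$$

We now work in the ring
$$R=\mathbf K[t_1,\dots,t_{n-1}]/(t_1^q-1,\dots,t_{n-1}^q-1),\qquad t_n=1,$$
where $\mathbf K$ is the extended field. Since $(t_i-1)^q=0$ in $R$, the ideal $\mathfrak a=(t_1-1,\dots,t_{n-1}-1)$ satisfies $\mathfrak a^m=0$.

Multiply each entry of $M$ by $1-t_j/t_i$, where $i$ is its row color and $j$ its column color. All resulting entries lie in $\mathfrak a$, so the determinant vanishes. Expanding it as the determinant of a sum of two matrices yields
$$\sum_{|I|=|J|}\pm\det M[I,J]\,\det M[\bar I,\bar J]\;t^{e_{IJ}}=0.$$
The coefficient of the monomial $1$ is the sum over the pairs with $e_{IJ}\in q\mathbf Z^n$. One term of this vanishing sum is $\det M$, from $I=J=\emptyset$. Some other term must have valuation at most $\operatorname{val}\det M=g(x)-g(y)$. By (4.5), its vector $e_{IJ}$ is as required. □

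It remains to pass from $g$ to the function (1.1). By (2.2) we may omit the separable term. Let $x,y\in\operatorname{dom}\bar g$ satisfy $\mu(x-y)>\alpha(n-1)$.

Let $q$ tend to infinity through the powers of $p$, and put $K=\lceil q/\alpha\rceil$. Apply (1.2) to the direct sum of $K$ copies of $U$. The result $g_K$ is the $K$-fold infimal convolution of $g$. Its convex closure is $K\bar g(\cdot/K)$, so (F2) gives $g_K(w)=K\bar g(w/K)$ for $w\in\mathbf Z^n$.

By rounding the coefficients in convex combinations of points of $\operatorname{dom}g$, choose $x_K,y_K\in\operatorname{dom}g_K$ with $x_K/K\to x$ and $y_K/K\to y$. For large $q$ we have $\mu(x_K-y_K)>q(n-1)$. Lemma 4.6 then supplies an exchange vector $qd_K\in\operatorname{box}(x_K-y_K)$, where $d_K$ is a nonzero integer vector.

The vectors $d_K$ are bounded, so they equal a fixed $d$ along a subsequence. We have $q/K\to\alpha$, and $\bar g$ is continuous on its compact domain. In the limit, $\alpha d\in\operatorname{box}(x-y)$ and
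$$\bar g(y+\alpha d)+\bar g(x-\alpha d)\le\bar g(x)+\bar g(y).$$
This is (E) for the function (1.1), and Theorem 1.7 is proved. □
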